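# Long-range order in the least dissipative input to a one-dimensional process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the spatial structure of the initial distribution that minimizes the work dissipated by a fixed process. We consider a chain of bits that undergoes a finite-range, possibly noisy update, and that also dissipates work $J$ for each pair of unequal neighboring input bits. Assuming that the two constant inputs have different output statistics, we prove that for large enough $J$ every optimal input has long-range order. The minimal dissipation per bit then has a first-order transition as a function of a bias. Neither effect occurs in the equilibrium state of such a chain. For an Ising chain whose bits relax independently for a time $t$, we also prove that there is a disordered phase. We locate the transition at $J=2t+O(1)$ for long times, and to within constant factors for short times. The short-time limit gives an ordering transition in the minimum entropy production state of a chain whose steady state is uniform.

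## I. Introduction

The work dissipated by a thermodynamic process depends on the distribution with which it is initialized. Kolchinsky and Wolpert [1] showed that this dependence is governed by the *prior*, the initial distribution that dissipates least. Any other input pays an extra amount, now called mismatch cost, given by the contraction of its Kullback-Leibler (KL) divergence from the prior. This result has since been extended to circuits, quantum processes, entropy production rates and automata [2–5].

Less is known about the prior itself. Its support is understood [2]. It has a Boltzmann form when the process completely erases its input, and for other processes it can be found numerically [3, 6]. It also solves an implicit Boltzmann-like equation, which shows that any distribution with full support is the prior for a suitable heat function [7]. However, that heat function is in general nonlocal. These results do not describe the prior of a large device built from local parts.

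Here we ask what such a prior looks like. If a process acts only on nearby bits of a chain, are distant bits of its prior nearly independent? Does the minimal dissipation vary smoothly with the parameters of the device? To our knowledge these questions have not been posed before.

One might expect both answers to be yes. The prior balances a local energetic term against an entropy, much as an equilibrium state does. In a chain of bits with finite-range interactions, the equilibrium balance never produces order. A domain wall costs a fixed energy, while the entropy of its position grows without bound [8, 9].

We show that both answers can be no, even when the process is very noisy. The reason is that dissipation rewards only the entropy that the process *erases*. If the output retains any local trace of which phase was present in the input, then it reveals the position of an isolated domain wall to within a bounded distance. The wall then earns a bounded reward, which a large enough cost can outweigh.

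Our main result makes this precise for every finite-range process whose two constant inputs have different output statistics, once enough dissipation per domain wall is added. No symmetry is assumed. We then study a simple Ising chain, for which we bound the transition from both sides.

Order in one dimension is known to arise from long-range interactions [10], from infinite local state spaces [11], and in the steady states of specially designed dynamics [12]. Our Ising chain has none of these features. The closest precedent is the ordering of biased ensembles of trajectories [13], including ensembles weighted by entropy production [14]. Those ensembles reweight entire histories, and they reduce to a linear eigenvalue problem, the transverse-field Ising chain [15]. In our problem the dynamics is fixed, only the input is chosen, and the optimality condition is nonlinear.

## II. Formal background

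We write $x$ and $y$ for the initial and final states of a finite system, and set $kT=1$. A process has a map $P(y|x)$, and draws expected heat $\mathcal Q(x)$ from the bath when started in $x$. Its **dissipation** on the initial distribution $p$ is

$$W(p)=S(Pp)-S(p)-\langle \mathcal Q\rangle_p , \tag{1}$$

where $S$ is Shannon entropy. This function is convex, and a **prior** is any minimizer $q$.

We use two facts from [1]. First, if $\operatorname{supp} r\subseteq\operatorname{supp} q$, then

$$W(r)-W(q)=D(r\Vert q)-D(Pr\Vert Pq). \tag{2}$$

This is Proposition 1 of [1], applied to the distributions supported on $\operatorname{supp}q$. Second, if $X\sim r$ and $T$ is a function of $X$, then

$$\sum_\tau r(\tau)\,W\big(r(\cdot|T=\tau)\big)-W(r)=I(X;T)-I(Y;T)\le S(T). \tag{3}$$

From now on $x,y\in\{\pm1\}^n$. A **local process** of range $R$ is a family of processes, one for each $n$, with

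$$y_i=F\big((x_j,\omega_j)_{|j-i|\le R}\big),\qquad \mathcal Q_n(x)=\sum_{i=1}^n g\big((x_j)_{|j-i|\le R}\big).$$

Here the $\omega_j$ are i.i.d. noise variables, independent of $x$, and sites outside the chain hold a blank symbol. The functions $F$ and $g$ do not depend on $i$ or $n$. This covers any fixed number of rounds of homogeneous, local, noisy updates. We say that the process **remembers** if, on the infinite chain, the all-plus and all-minus inputs give different output distributions.

A **wall** is a bond with $x_i\ne x_{i+1}$. Let $N(x)$ be the number of walls, and let $M(x)=\sum_i x_i$.

We precede the local process by a **comparison stage**, which uses a uniformly distributed auxiliary bit $z_i$ on each bond. With $x$ held fixed, the Hamiltonian

$$H=-K\sum_i z_i(x_i-x_{i+1}) \tag{4}$$

is suddenly switched on and later suddenly switched off. The $z_i$ equilibrate after each switch. Switching on costs no work on average, and switching off costs $J=2K\tanh 2K$ per wall. The auxiliary bits end as they began, so all of this work is dissipated.

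In the same way, an auxiliary bit at each site can be made to dissipate $h_0-hx_i$, for any **bias** $h$ with $|h|\le h_0$. Dropping the constant $nh_0$, the total dissipation is

$$W_n(p)=S(P_np)-S(p)-\langle\mathcal Q_n\rangle_p+J\langle N\rangle_p-h\langle M\rangle_p . \tag{5}$$

We write $w_n=\min_p W_n(p)$. Below, "prior" means a minimizer of Eq. 5.

## III. Long-range order in the prior

**Theorem 1.** *Consider a local process that remembers, and let $0<\delta<1/2$. There is a $J_0$, depending only on the process and on $\delta$, such that the following hold for all $J\ge J_0$.*

*(a) For every $h$ and $n$, every prior $q$ satisfies $q(x_i\neq x_j)\le\delta$ for all sites $i,j$.*

*(b) The limit $w(h)=\lim_n w_n/n$ exists and is concave. At some bias $h_c$, its slope jumps from at least $1-2\delta$ to at most $-(1-2\delta)$.*

The proof has three steps. We first use Eq. 2 to show that certain strong distortions of the prior add little dissipation. We then show that if the prior were not ordered, either it or one of these distortions would place a wall in a known short interval with appreciable probability. Finally, we show that a wall in a known interval is expensive.

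Because the process remembers, some function $\psi$ of a finite block of outputs has mean $+1$ under the all-plus input and mean $-1$ under the all-minus input. Let $\psi_i(y)$ be its translate to site $i$, set to zero if the block does not fit in the chain. After increasing $R$, we may assume that:

- $\psi_i$ depends only on $(x_j,\omega_j)_{|j-i|\le R}$;
- $E[\psi_i|x]=x_i$ whenever these sites lie in the chain and $x$ is constant on them.

Let $b\ge1$ be an integer that bounds every $|E[\psi_i|x]|$, and put $\sigma=(2R+1)\Vert\psi\Vert_\infty$.

A **window** is an interval $I$ of sites, and we write $\Psi_I=\sum_{i\in I}\psi_i$. A **tilt** of $q$ is a distribution $q_f(x)\propto q(x)e^{E[f|x]}$, where $f$ is a finite sum of the form

$$f(y)=-\sum_k\lambda_k|\Psi_{I_k}(y)|,\qquad \lambda_k\ge0,\qquad \sum_k\lambda_k\sqrt{|I_k|}\le 2/\sigma .$$

**Lemma 2.** *Every tilt of a prior $q$ satisfies*

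$$W_n(q_f)-w_n\le\max_x\ \ln E\big[e^{f-E[f|x]}\,\big|\,x\big]\le 2. \tag{6}$$

*Proof.* Let $Z=\langle e^{E[f|x]}\rangle_q$, so that $D(q_f\Vert q)=\langle f\rangle_{Pq_f}-\ln Z$. The Gibbs variational principle gives

$$D(Pq_f\Vert Pq)\ge\langle f\rangle_{Pq_f}-\ln\langle e^f\rangle_{Pq}.$$

By Eq. 2, the extra dissipation is at most $\ln(\langle E[e^f|x]\rangle_q/Z)$, which gives the first inequality. (The same step underlies the duality between entropy inequalities and Brascamp-Lieb inequalities [16].)

Now let $c_i=\sum_{k:\,i\in I_k}\lambda_k$, so that $\Vert c\Vert_2\le2/\sigma$. Changing $\omega_j$ changes $f$ by at most $d_j=2\Vert\psi\Vert_\infty\sum_{|i-j|\le R}c_i$, and

$$\Vert d\Vert_2\le2\sigma\Vert c\Vert_2\le4. \tag{7}$$

The bounded differences inequality [17] states that $\ln Ee^{f-Ef}\le\Vert d\Vert_2^2/8$ for such a function of independent variables. This gives the second inequality. ∎

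The second step holds for any distribution. Let $A=\ln(2^{12}b/\delta)$, and let $\ell$ be the smallest multiple of $4b$ that exceeds both $16(A+1)^2\sigma^2$ and $8R(1+b)$.

**Lemma 3.** *Suppose that every window of at most $\ell$ sites contains a wall with probability at most $\delta/4$ under $q$, and with probability less than $1/2$ under every tilt of $q$. Then $q(x_i\ne x_j)\le\delta$ for all $i,j$.*

The proof is in Appendix A. For the third step, we need the effect of cutting the chain. Let $C_0=2R\ln2+4R\Vert g\Vert_\infty$, which does not depend on $J$ or $h$.

**Lemma 4.** *Let $p'$ and $p''$ be the marginals of $p$ on the first $m$ and the last $n-m$ sites. Then*

$$W_n(p)-W_m(p')-W_{n-m}(p'')-J\,p(x_m\ne x_{m+1})\ge -C_0 .$$

*If $p=p'\otimes p''$, the left side is also at most $C_0$.*

*Proof.* Run the cut and uncut chains with the same input and noise. Their outputs and heat terms agree except at the at most $2R$ sites nearest the cut. So their output entropies differ by at most $2R\ln 2$, and their heats by at most $4R\Vert g\Vert_\infty$.

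For the cut chain, the entropy change is the sum of the entropy changes of the two pieces, plus $I(X';X'')-I(Y';Y'')$. This last term is nonnegative by data processing, and it vanishes for a product input. ∎

*Proof of Theorem 1.* Take

$$J_0=\ln(\ell/\delta)+4C_0+12. \tag{8}$$

By Lemma 4, the sequence $w_n-C_0$ is superadditive, and it is $O(n)$. By Fekete's lemma, $w$ exists and

$$w_n\le nw+C_0. \tag{9}$$

We prove (a) by induction on $n$. The case $n=1$ is trivial.

Let $m<n$, and condition a prior on $m$ sites on the pair $(x_1,x_m)$. By Eq. 3, the conditional distributions dissipate on average at most $\ln4$ more than $w_m$. By the induction hypothesis, $x_1=x_m$ with probability at least $1/2$. So some distribution with fixed and equal end bits dissipates at most $w_m+2\ln4\le w_m+3$.

Independent copies of this distribution can be joined without creating walls. Lemma 4 then gives $w_{km}\le k(w_m+3+C_0)$ for every $k$, and hence

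$$w_m\ge mw-C_0-3\qquad(m<n). \tag{10}$$

Suppose that a distribution $p$ on $n$ sites has a wall at a given bond with probability one. Lemma 4 and Eqs. 8–10 give

$$W_n(p)-w_n\ge J-4C_0-6\ge\ln(\ell/\delta)+6 .$$

Now let $r$ be arbitrary, and suppose that a window of at most $\ell$ sites contains a wall with probability $\alpha>0$. Let $T$ be the position of the first wall in the window, or a null symbol if there is none. Then $S(T)\le\alpha\ln(e\ell/\alpha)$. Applying Eq. 3 to $T$ gives

$$W_n(r)-w_n\ge\alpha\big[\ln(\ell/\delta)+6\big]-\alpha\ln(e\ell/\alpha)=\alpha\big[5+\ln(\alpha/\delta)\big].$$

If $r$ is a prior, the left side is zero, so $\alpha\le e^{-5}\delta$. If $r$ is a tilt of a prior, the left side is at most 2, so $\alpha<1/2$. Lemma 3 completes the induction.

For (b), note that (a) gives $\langle|M|\rangle_q\ge\langle M^2\rangle_q/n\ge(1-2\delta)n$. Condition $q$ on the sign $s$ of $M$, counting zero as positive. Use each conditional distribution as a trial input at bias $h+s\eta$, where $\eta>0$. By Eq. 3,

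$$\min_{s=\pm1}w_n(h+s\eta)\le w_n(h)+\ln2-\eta(1-2\delta)n .$$

Dividing by $n$ and letting $n\to\infty$ shows that $|w'(h)|\ge1-2\delta$ wherever $w$ is differentiable.

The function $w$ is concave, since each $w_n$ is a minimum of affine functions of $h$. Constant inputs show that $w\to-\infty$ as $|h|\to\infty$. So $w$ has a maximum at some $h_c$, and its one-sided slopes there obey the stated bounds. ∎

## IV. Discussion of long-range order

The transition can be seen in the optimal input as well as in the dissipation. Since $-\langle M\rangle_q$ is a supergradient of $w_n$, every limiting value of $\langle M\rangle_q/n$ is at least $1-2\delta$ for $h>h_c$, and at most $-(1-2\delta)$ for $h<h_c$. Thus, for small $\delta$, an arbitrarily small change to a long enough device can reverse almost every bit of its optimal input.

The assumption of memory cannot simply be dropped. If the output is independent of the input, the prior is proportional to $\exp(\mathcal Q_n-JN+hM)$. This is a finite-range Gibbs distribution, and $w$ is then analytic in $h$ for every $J$. Theorem 1 shows that any nonzero memory of the constant inputs changes this conclusion at large $J$.

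The theorem also has limits. It requires a large dissipation per wall, so it does not say that a typical local process has an ordered prior. It also assumes a strictly finite range, which excludes most interacting continuous-time dynamics.

## V. Phase diagram of an Ising chain

We now consider the simplest example. After the comparison stage, each bit flips independently at rate $1/2$ for a time $t$, with zero Hamiltonian. Including the auxiliary bits, this is a nearest-neighbor Ising chain whose coupling is switched on and off once. Every step obeys detailed balance, and repeating the process drives any input to the uniform distribution.

Let $\theta=e^{-t}$, so that $P$ flips each bit with probability $(1-\theta)/2$. At zero bias,

$$W_n(p)=S(Pp)-S(p)+J\langle N\rangle_p . \tag{11}$$

Since $P>0$, every prior has full support [1]. By Eq. 2, any two priors give the same posterior for $x$ given $y$, so the prior is unique.

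**Theorem 5.** *For each $0<\delta<1/2$ there is a constant $C$ such that, for all $t>0$ and all $n$, the prior of Eq. 11 obeys the following.*

*(a) If $0\le J\le\max\{\tfrac14\tanh t,\ 2t-\ln3\}$, then $\sum_j|\langle x_ix_j\rangle_q|\le2e^J$ for all $i$.*

*(b) If $J\ge\min\{Ct,\ 2t+C\}$, then $\langle x_ix_j\rangle_q\ge1-2\delta$ for all $i,j$.*

The bound $2t+C$ follows from Eq. 8, with $R=C_0=0$, $\psi_i=y_i/\theta$, $b=1$ and $\sigma=e^t$. The bound $Ct$ is proved in Appendix B, and part (a) in Appendix C.

Thus, for every $J>0$, the prior is ordered if the relaxation is short enough and disordered if it is long enough. The scale $2t$ has a simple interpretation. The output locates an isolated wall to within about $e^{2t}$ sites, so about $2t$ nats of its position are erased.

The short-time bounds also apply to the **minimum entropy production state**, the distribution that minimizes the instantaneous entropy production rate. Consider the model of [14] on an open chain. The bits flip independently at rate $1/2$, and each bond carries a driven three-state cycle that turns faster at a wall. Let $\gamma$ be the extra rate of entropy production of a uniformly distributed cycle at a wall. The steady state is uniform for every $\gamma$.

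The entropy production rate is convex, and it is invariant under rotation of each cycle. So for a given distribution $p$ of the bits, it is smallest when the cycles are uniform and independent of everything else. Up to a constant, it then equals

$$\dot W_n(p)=\frac14\sum_{i,x}\big[p(x)-p(x^i)\big]\ln\frac{p(x)}{p(x^i)}+\gamma\langle N\rangle_p , \tag{12}$$

where $x^i$ is $x$ with bit $i$ flipped.

**Corollary 6.** *For every $n$, Eq. 12 has a unique minimizer. It obeys $\sum_j|\langle x_ix_j\rangle|\le2$ for all $i$ if $0\le\gamma<1/4$. It obeys $\langle x_ix_j\rangle\ge1-2\delta$ for all $i,j$ if $\gamma\ge C$.*

*Proof.* The function $\dot W_n$ is strictly convex inside the simplex and diverges at its boundary, so it has a unique, interior minimizer. Set $J=\gamma t$. As $t\to0$, the convex functions $W_n/t$ converge to $\dot W_n$ pointwise in the interior, and hence locally uniformly. Their minimizers therefore converge to that of $\dot W_n$, and Theorem 5 passes to the limit. ∎

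Close to equilibrium, the minimum entropy production state approximates the steady state [18]. Corollary 6 shows that further from equilibrium the two can lie in different phases, even in one dimension.

## VI. Conclusion

We have shown that the least dissipative input to a local one-dimensional process can have long-range order. It suffices that the process remembers its constant inputs and dissipates enough work at each domain wall. The key tool is the mismatch cost formula, which shows that a prior can be tilted onto very rare events at a bounded cost.

We have not shown that the two phases in Theorem 5 meet at a single critical point, and the critical behavior is open. Replacing $(u-v)\ln(u/v)$ by $4(\sqrt u-\sqrt v)^2$ turns Eq. 12 into the energy of a transverse-field Ising chain in the state $\sqrt p$. It is natural to ask whether the two transitions belong to the same universality class.

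## Appendix A: Proof of Lemma 3

If $n\le\ell$, apply the hypothesis to the whole chain. Otherwise, define

$$L_k=64^k\ell,\qquad a_k=\tfrac14+2^{-k-2},\qquad \Phi_I(x)=E[\Psi_I|x].$$

A $k$-window is a window of $L_k$ sites. It is *balanced* if $|\Phi_I|\le a_kL_k$, and its sign is the sign of $\Phi_I$.

Two $k$-windows are *close* if they are offset by at most $L_k/(4b)$. Their values of $\Phi$ then differ by at most $L_k/2<2a_kL_k$. Hence:

**(i)** Two close, unbalanced $k$-windows have the same sign.

The *grid* of a $(k+1)$-window $I$ consists of the $252b+1$ $k$-windows inside $I$ whose offsets are multiples of $L_k/(4b)$. Sixty-four of them tile $I$. Therefore (i) gives:

**(ii)** If no window in the grid of $I$ is balanced, then they all have the sign of $I$, and $|\Phi_I|>a_kL_{k+1}$.

*The effect of one tilt.* Suppose that a $k$-window $I$ is balanced with probability at least $2e^{-2^kA}$ under some distribution $r$. Set

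$$\lambda_k=\frac{2^{-k}}{\sigma\sqrt{L_k}},\qquad r'(x)\propto r(x)\exp\big(-\lambda_kE[\,|\Psi_I|\mid x]\big).$$

Given $x$, the variables $\psi_i$ and $\psi_j$ are independent when $|i-j|>2R$. So $\operatorname{Var}(\Psi_I|x)\le\sigma^2L_k$, and

$$|\Phi_I|\le E[\,|\Psi_I|\mid x]\le|\Phi_I|+\sigma\sqrt{L_k}.$$

Bounding the normalization of $r'$ below by the contribution of the balanced event gives

$$r'\big(|\Phi_I|>a_{k-1}L_k\big)\le\tfrac12\exp\Big(2^kA-\lambda_k\big[2^{-k-2}L_k-\sigma\sqrt{L_k}\big]\Big)\le\tfrac12 . \tag{A1}$$

The last step holds because the subtracted term equals $2^k\sqrt\ell/(4\sigma)-2^{-k}$, which is at least $2^k(A+1)-1$.

*Balanced windows are rare.* We claim that under $q$, every $k$-window is balanced with probability less than $2e^{-2^kA}$. Suppose not, and apply the tilt above.

If $k\ge1$, then (ii) and Eq. A1 show that with $r'$-probability at least $1/2$, some window in the grid is balanced. So one particular $(k-1)$-window is balanced with $r'$-probability at least $1/(512b)\ge2e^{-A}$. We may therefore tilt again at level $k-1$, and continue down through level 0.

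Since $\sum_k\lambda_k\sqrt{L_k}\le2/\sigma$, the final distribution is a tilt of $q$. By Eq. A1, under this tilt a particular window $I$ of $\ell$ sites has $|\Phi_I|\le a_{-1}\ell=3\ell/4$ with probability at least $1/2$. But if $I$ contains no wall, then $|\Phi_I|\ge\ell-2R(1+b)>3\ell/4$. So $I$ contains a wall with probability at least $1/2$. This contradicts the hypothesis and proves the claim.

*Linking two sites.* Let $m$ be the largest integer with $L_m\le n$. Choose nested windows $i\in I_0\subset\dots\subset I_m$, where $I_k$ is a $k$-window, and likewise $j\in I'_0\subset\dots\subset I'_m$. Since $n<64L_m$, we can join $I_m$ to $I'_m$ by a sequence of at most $252b+1$ successively close $m$-windows.

Collect all these windows, together with the grids of $I_k$ and $I'_k$ for $k\ge1$. The collection has at most $512b$ windows at each level. So the probability that one of them is balanced is at most

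$$512b\sum_{k\ge0}2e^{-2^kA}\le2048\,b\,e^{-A}=\delta/2 .$$

The probability that $I_0$ or $I'_0$ contains a wall is also at most $\delta/2$. Outside these two events, $I_0$ has sign $x_i$ and $I'_0$ has sign $x_j$. By (i) and (ii), all the collected windows then have the same sign, so $x_i=x_j$. ∎

## Appendix B: Order at short times

Here we prove that $J\ge Ct$ suffices in Theorem 5(b). For $t\ge1$ this follows from the bound $2t+C$, after increasing $C$. So let $t\le1$, and write $\epsilon=(1-\theta)/2\le t/2$.

We first sharpen Lemma 2. Given $x$, reveal the flips one at a time. Each martingale increment of $f$ has the form $\Delta(\xi-\epsilon)$, where $\xi$ is Bernoulli$(\epsilon)$ and $|\Delta|\le d_j\le4$. Its conditional log moment generating function is at most

$$\epsilon(e^{\Delta}-1-\Delta)\le\epsilon\, d_j^2\,(e^4-5)/16 .$$

By Eqs. 6 and 7, every tilt $r$ of the prior, including the prior itself, obeys

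$$W_n(r)-w_n\le50\epsilon\le25t. \tag{B1}$$

Next, let $X\sim r$ have a wall at a given bond with probability $\alpha$. Let $U$ be the indicator of this wall, independently negated with probability $\zeta<1/2$. Form $X'$ from $X$ by reversing all bits to the right of the bond when $U=1$. Then $X'$ has a wall at that bond with probability $\zeta$, and its other walls are those of $X$.

Write $Y=X\Omega$ and $Y'=X'\Omega$, where the products are componentwise and $\Omega$ is the same independent vector of flips. Since $Y'$ is a function of $(Y,U)$,

$$S(X'|Y')=S(\Omega|Y')\ge S(\Omega|Y,U)=S(X|Y)-I(X;U|Y).$$

The information $I(X;U|Y)$ is at most the expected KL divergence between the law of $U$ given $X$ and the law obtained by applying the same rule to $Y$. These laws differ with probability at most $2\epsilon\le t$, and their divergence is at most $\ln(1/\zeta)$.

Now $S(Y)-S(X)=S(\Omega)-S(X|Y)$. Using $X'$ as a trial input therefore gives

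$$w_n\le W_n(r)-J(\alpha-\zeta)+t\ln(1/\zeta).$$

Together with Eq. B1, this yields $\alpha\le\zeta+t\,[25+\ln(1/\zeta)]/J$.

Let $\ell_1\ge\ell$ be the value of $\ell$ at $t=1$. Take $\zeta=\delta/(8\ell_1)$ and $C\ge[25+\ln(1/\zeta)]/\zeta$. Then $J\ge Ct$ implies $\alpha\le\delta/(4\ell)$ for every bond and every tilt, and Lemma 3 applies. ∎

## Appendix C: Proof of the disordered phase

Write $\partial_iu=\frac12(u|_{x_i=1}-u|_{x_i=-1})$. Second differences $\partial_i\partial_j$ always have $i\neq j$. We use the FKG inequality [19]: if all $\partial_i\partial_ju\ge0$, then increasing functions are nonnegatively correlated under $\mu\propto e^u$.

The next lemma adapts the self-avoiding walk bounds of [20, 21] to interactions that need not be pairwise.

**Lemma 7.** *Let $\mu\propto e^u$, where $0\le\partial_k\partial_lu\le V_{kl}$ for all $k\ne l$. Then for $i\ne j$,*

$$0\le\mu(x_j=1|x_i=1)-\mu(x_j=1|x_i=-1)\le G_{ij}:=\sum_{\pi}\prod_{(k,l)\in\pi}\tanh V_{kl},$$

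*where the sum runs over self-avoiding walks from $i$ to $j$. We set $G_{jj}=1$.*

*Proof.* The lower bound is FKG. For the upper bound we use induction on the number of bits. Write $u=\bar u+x_i\partial_iu$, and define $\mu_\pm\propto\exp(\bar u\pm\sum_{k\ne i}V_{ik}x_k)$ on the other bits. The function $\sum_{k\ne i}V_{ik}x_k-\partial_iu$ is increasing. So by FKG, the difference in the lemma is at most $\mu_+(x_j=1)-\mu_-(x_j=1)$.

Pass from $\mu_-$ to $\mu_+$ by reversing the added fields one at a time. Reversing the field at $k$ raises the probability of $x_k=1$ by at most $\tanh V_{ik}$, and it does not change the conditional law given $x_k$. By induction, it raises the probability of $x_j=1$ by at most $\tanh V_{ik}$ times the sum over self-avoiding walks from $k$ to $j$ that avoid $i$. Summing over $k$ gives $G_{ij}$. ∎

If $u$ is even, meaning that $u(-x)=u(x)$, then the difference in Lemma 7 equals $\langle x_ix_j\rangle_\mu$.

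*The fixed-point equation.* The matrix $P$ is symmetric, so it acts in the same way on functions and on distributions. By convexity and the gradient of Eq. 11, $q\propto e^u$ is the prior whenever $u$ is a fixed point, modulo constants, of

$$\Gamma u=-JN+P\ln Pe^u .$$

This map is continuous and preserves evenness. For even $u$, the function $\partial_ku$ is odd, so

$$|\partial_ku|\le\sum_{l\ne k}\max|\partial_k\partial_lu|. \tag{C1}$$

Thus even functions with bounded second differences form a bounded set modulo constants. By Brouwer's theorem, any nonempty, closed, convex set of this kind that $\Gamma$ maps into itself contains $\ln q$. We will exhibit one such set for long times and one for short times.

*How $\Gamma$ acts on second differences.* Let $E_{ij}=1$ if $|i-j|=1$, and $E_{ij}=0$ otherwise. Since $\partial_iP=\theta P\partial_i$,

$$\partial_i\partial_j\Gamma u=\tfrac J2E_{ij}+\theta^2P\,\partial_i\partial_j\ln Pe^u .$$

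Call $\kappa$ the *coupling* of a two-bit distribution proportional to $e^{\kappa ss'+cs+c's'}$. If $\kappa\ge0$, applying the noise to $s'$ changes the coupling to $\frac12[\varphi(c'+\kappa)-\varphi(c'-\kappa)]$, where $\varphi(z)=\operatorname{artanh}(\theta\tanh z)$. The derivative $\varphi'(z)=\theta/[1+(1-\theta^2)\sinh^2z]$ is positive, even and decreasing in $|z|$. So the new coupling lies in $[0,\varphi(\kappa)]$.

Suppose that $0\le\partial_k\partial_lu\le V_{kl}$, and draw $X$ with probability proportional to $e^u$. Then $\partial_i\partial_j\ln Pe^u$ is the coupling of $(Y_i,Y_j)$ given the other outputs. Given those outputs, $X$ has log-weight

$$u(x)+\beta\sum_{k\ne i,j}y_kx_k,\qquad\tanh\beta=\theta. \tag{C2}$$

The coupling $\kappa$ of its $(X_i,X_j)$ marginal is nonnegative by FKG. Adding a suitable field at $j$ makes the difference in Lemma 7 equal to $\tanh\kappa$, so $\tanh\kappa\le G_{ij}$. Let $\kappa_{ij}$ be the largest such coupling over all $y$. Applying the noise to both bits gives

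$$0\le\partial_i\partial_j\Gamma u-\tfrac J2E_{ij}\le\theta^2\operatorname{artanh}(\theta^2\tanh\kappa_{ij}),\qquad\tanh\kappa_{ij}\le G_{ij}. \tag{C3}$$

*Long times.* Suppose that $0\le J\le2t-\ln3$, so that $\theta^2\le e^{-J}/3$. Consider the even functions $u$ with all $\partial_i\partial_ju\ge\frac J2E_{ij}$, for which the matrix $B_{ij}=\max\partial_i\partial_ju-\frac J2E_{ij}$ has row sums at most $e^{-J}/2$. This set is closed and convex, and it contains $-JN$.

With $V=\frac J2E+B$ and $\tau=\tanh(J/2)$, we have $\tanh V_{ij}\le\tau E_{ij}+B_{ij}$. Expand each walk into runs of nearest-neighbor steps of weight $\tau$, separated by steps of weight $B$. Self-avoidance makes each run monotone. So the runs starting from a given site have total weight at most $1+2\tau/(1-\tau)=e^J$. Therefore

$$\sum_jG_{ij}\le e^J\sum_{m\ge0}2^{-m}=2e^J. \tag{C4}$$

Since $\operatorname{artanh}z\le2z$ for $0\le z\le1/3$, Eq. C3 bounds the row sums of the matrix $B$ for $\Gamma u$ by $4\theta^4e^J\le\frac49e^{-J}$. So the set is invariant, and Eq. C4 gives the claim.

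*Short times.* Suppose that $0\le J\le\frac14\tanh t$. Consider the even functions $u$ with all $\partial_i\partial_ju\ge0$, for which the matrix $V_{ij}=\max\partial_i\partial_ju$ has row sums at most $1/4$. (We set $V_{ii}=0$.) This set is closed and convex, and it contains $0$.

By Eq. C1, the first difference of the log-weight C2 at any site $k\ne i,j$ lies within $1/4$ of $\beta y_k$. This remains true after other bits are summed out. So the conditional variance of $x_k$ is always at most

$$e^{1/2}\operatorname{sech}^2\beta\le v:=2(1-\theta^2).$$

Summing out such a bit $x_k$ from a log-weight $\tilde u$ keeps the second differences nonnegative, and replaces their upper bounds $V_{lm}$ by at most $V_{lm}+vV_{lk}V_{km}$. To see this, extend $\tilde u$ multilinearly to $x_l,x_m\in[-1,1]$. The new second difference is the average over this square of

$$\langle\partial_l\partial_m\tilde u\rangle+\operatorname{Var}(x_k)\,(\partial_k\partial_l\tilde u)(\partial_k\partial_m\tilde u),$$

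where the mean and variance are taken over $x_k$.

By induction on the eliminated bits, $\kappa_{ij}$ is at most the sum over walks from $i$ to $j$ with a factor $V$ for each step and a factor $v$ for each interior site. Hence

$$\sum_{j\ne i}\kappa_{ij}\le\sum_{m\ge1}v^{m-1}4^{-m}=\frac1{2(1+\theta^2)} .$$

By Eq. C3, the row sums of the matrix $V$ for $\Gamma u$ are at most $J+\theta^2/[2(1+\theta^2)]$. This is at most $1/4$, because $\tanh t=(1-\theta^2)/(1+\theta^2)$. So the set is invariant, and Lemma 7 gives $\sum_j|\langle x_ix_j\rangle_q|\le4/3\le 2e^J$. This completes the proof of Theorem 5(a). ∎
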